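# The Value of Clairvoyance in Wasserstein Distributionally Robust Estimation under Martingale Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Martingale constraints were introduced into Wasserstein distributionally robust estimation to stop the adversary from exploiting the future. They are known to do so for linear dynamics, linear estimators and squared error. Yet they can leave the adversary free to foresee the magnitude of every innovation. We quantify what this foresight is worth in nonlinear problems.

Suppose that the nominal innovations are independent and satisfy Talagrand's transport inequality, as Gaussian ones do. We couple every martingale-constrained adversary to a nearby non-anticipative one with the same budget $\delta$. For losses that are 1-Lipschitz in the cumulative noise path, the adversary's total effect can be of order $\sqrt\delta$, but clairvoyance contributes only $O((\delta(d+\log T))^{1/4})$. Here $T$ is the horizon and $d$ is the dimension of the perturbation. For standard Gaussian innovations, process noise of dimension at least $d$, and $d\le\delta\le dT^2$, this bound is optimal up to the logarithmic term, and clairvoyance is negligible exactly when $\delta\gg d+\log T$.

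We give two applications. For contractive nonlinear recursions with additive noise, a dynamic program approximates the worst-case error uniformly in the horizon. For finely discretized Lipschitz diffusions with bounded volatility and Gaussian nominal noise, the minimax error over all measurable estimators has the same limit against martingale and non-anticipative adversaries.

## 1 INTRODUCTION

We study how far martingale constraints keep a Wasserstein adversary from profiting from the future when the system, the estimator and the loss may all be nonlinear. Distributionally robust optimization (DRO) guards against every noise law within a given transport cost of a nominal one (Blanchet and Murthy, 2019). It has produced robust versions of the Kalman filter (Shafieezadeh Abadeh et al., 2018; Kargin et al., 2024). When whole trajectories are transported, however, today's perturbation may be computed from tomorrow's noise. Guarding against such a clairvoyant opponent can be needlessly conservative.

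Two remedies have been proposed. The first requires the transport plan to be causal (Lassalle, 2018; Backhoff et al., 2017; Han, 2022; Jiang, 2024). Acciaio et al. (2026) develop a Kalman filter of this kind for laws with an affine conditional moment structure. The second remedy, due to Lotidis et al. (2023), asks only that innovations and perturbations be jointly martingale differences. They prove that some worst-case adversary is then adapted, provided the dynamics and the estimator are linear and the loss is quadratic. In that setting the risk depends only on second moments. It is therefore unclear whether adaptedness comes from the constraints or from the objective. The distinction matters for nonlinear systems, where recent robust filters rely on stagewise linearization (Jang et al., 2026).

The closest general result is that joint martingale couplings are causal under the martingale representation property (Jiang and Obłój, 2024, Proposition 2.2). A Gaussian random walk lacks this property, and the conclusion fails for it. Bounds on adapted distances by ordinary Wasserstein distances (Blanchet et al., 2024) involve the regularity of the conditional laws, which an adversary need not respect, and they change the radius. The discretization theory of Jiang and Lim (2026) concerns plans that are already causal.

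Our results are the following.

1. For independent innovations satisfying Talagrand's inequality, every martingale-constrained adversary is quantitatively close to an adapted one with the same budget (Theorem 1). A weaker version holds for all i.i.d. innovations of finite variance.
2. Under Talagrand's inequality, clairvoyance is worth $O((\delta(d+\log T))^{1/4})$ for every loss that is 1-Lipschitz in the cumulative noise. For standard Gaussian innovations, process noise of dimension at least $d$, and $d\le\delta\le dT^2$, we prove a lower bound of order $(\delta d)^{1/4}$ and locate the threshold $\delta\asymp d+\log T$ (Theorem 2 and Corollary 1).
3. Under the same inequality, the worst-case error of a contractive recursion with additive noise and step $h$ is given by a dynamic program up to $O((h\log(1/h))^{1/4})$, at every horizon (Theorem 3).
4. For discretized Lipschitz diffusions with bounded volatility and Gaussian nominal noise, martingale and causal constraints give the same limiting minimax error over all measurable estimators (Theorem 4).

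The main idea is that a martingale of bounded energy carries little information at a coarse resolution. We erase its finer details by conditioning, and then correct the innovations for the information that remains.

Several ingredients are borrowed. The correction is the sequential coupling of Marton (1996) and Talagrand (1996), whose causal nature was noted by Lassalle (2018) and Backhoff et al. (2017). Pricing inside information by entropy is familiar from enlargement of filtrations (Ankirchner et al., 2006; Acciaio et al., 2020). Our coarse description uses threshold sampling (Åström and Bernhardsson, 2002).

**Paper Organization.** Section 2 defines the two classes of adversaries, and Section 3 compares them. Section 4 treats nonlinear estimation. Complete proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean or operator norm, and $z_{\le n}$ for $(z_1,\dots,z_n)$. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$, with natural logarithms. The type-2 Wasserstein distance is $\mathcal W_2$. We abbreviate "martingale difference sequence" to MDS. Positive constants $c,C$ may change from line to line.

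## 2 PRELIMINARIES

### 2.1 Martingale and Adapted Adversaries

The nominal innovations are $Z_n=(\eta_n,\varepsilon_n)\in\mathbb R^m\times\mathbb R^d$ for $n=1,\dots,T$. Here $\eta$ drives the state and $\varepsilon$ is the observation noise. Under $\mathbb P_0$ the $Z_n$ are independent, centered and square-integrable, with laws $\mu_n$.

An adversary is a joint law $\pi$ of $Z$ and perturbations $\Delta_1,\dots,\Delta_T\in\mathbb R^d$. The system is then driven by
$$\tilde Z_n=(\eta_n,\tilde\varepsilon_n),\qquad \tilde\varepsilon_n=\varepsilon_n+\Delta_n .$$
Let $\mathcal F_n=\sigma(Z_{\le n},\Delta_{\le n})$, with $\mathcal F_0$ trivial.

**Definition 1.** For $\delta>0$, the uncertainty region of Lotidis et al. (2023) is
$$\mathcal D_\delta=\Big\{\pi:\ Z\sim\mathbb P_0,\ \ \sum_{n=1}^T\mathbb E_\pi|\Delta_n|^2\le\delta,\ \ \mathbb E_\pi[(Z_n,\Delta_n)\mid\mathcal F_{n-1}]=0\ \text{for all }n\Big\}.$$
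Its adapted part is
$$\mathcal A_\delta=\{\pi\in\mathcal D_\delta:\ Z_n\text{ is independent of }\mathcal F_{n-1}\text{ for all }n\}.$$

The additional condition is causality: $\Delta_n$ may depend on $Z_{\le n}$ and on private randomness, but on nothing else. All these constraints are linear in $\pi$. By the tower property, it suffices to check them in any filtration to which $(Z,\Delta)$ is adapted.

**Remark 1.** The two sets are far from equal. A standard Gaussian sequence remains an MDS when the absolute values of all its terms are disclosed in advance. For example, when $m=d=1$, the single perturbation $\Delta_1=\sqrt{\delta/2}\,(\eta_2^2-1)$ is allowed in $\mathcal D_\delta$. ♦

### 2.2 Lipschitz Losses and the Value of Clairvoyance

We measure a noise sequence by its cumulative path:
$$\|z\|_*=\max_{n\le T}|z_1+\dots+z_n|.$$

**Definition 2.** The value of clairvoyance is
$$\Gamma(\delta,T)=\sup_f\Big\{\sup_{\pi\in\mathcal D_\delta}\mathbb E_\pi f(\tilde Z)-\sup_{\pi\in\mathcal A_\delta}\mathbb E_\pi f(\tilde Z)\Big\},$$
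where $f$ ranges over the functions that are 1-Lipschitz for $\|\cdot\|_*$.

Since $\Gamma$ is uniform in $f$, it also bounds the difference between the two minimax values over any class of policies with 1-Lipschitz losses.

**Remark 2.** This norm is suited to sampled systems. Suppose that $x_n=x_{n-1}+F(x_{n-1})/T+Gz_n/\sqrt T$, with $x_0$ fixed and $F$ being $\Lambda$-Lipschitz. Gronwall's inequality gives
$$\max_n|x_n-x_n'|\le e^\Lambda|G|\,\|z-z'\|_*/\sqrt T .$$
Hence every loss that is Lipschitz in the trajectory, for the uniform norm, is $O(T^{-1/2})$-Lipschitz in our sense. ♦

### 2.3 Transport and Martingale Inequalities

We say that $\mathbb P_0$ satisfies $\mathrm T_2(\kappa)$ if
$$\mathcal W_2^2(\nu,\mu_n)\le2\kappa\,\mathrm{KL}(\nu\,\|\,\mu_n)\quad\text{for all }\nu\text{ and }n.$$
This holds for Gaussian laws with covariance at most $\kappa$ times the identity (Talagrand, 1996). More generally, it follows from a logarithmic Sobolev inequality (Otto and Villani, 2000).

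We also use the weak-type inequality of Burkholder (1973, Theorem 3.1). For a finite real MDS $(w_n)$ and $x>0$,
$$x\,\mathbb P\Big(\big(\textstyle\sum_n w_n^2\big)^{1/2}>x\Big)\le3\,\mathbb E\big|\textstyle\sum_n w_n\big|. \tag{1}$$

## 3 ADAPTEDNESS UNDER MARTINGALE CONSTRAINTS

### 3.1 Impact of the Budget

The digits of a single perturbation can hold unlimited information about the future. The next lemma shows that a coarse version of the cumulative perturbation cannot. For $k>0$, put
$$\mathcal I_k=k\big(6d+\log(1+T/k)\big).$$

**Lemma 1.** *Let $M$ be a martingale in $\mathbb R^d$ with $M_0=0$ and $\mathbb E|M_T|^2\le\delta$. For each $k>0$ there are countably valued variables $Q_n$, each a function of $M_{\le n}$, such that*
$$|M_n-Q_n|\le\tfrac32\sqrt{\delta/k}\ \text{ for all }n,\qquad H(Q_1,\dots,Q_T)\le\mathcal I_k .$$

*Sketch of Proof.* Record $M$ on a lattice whenever it has moved by more than $\sqrt{\delta/k}$. On average there are at most $k$ records. Each costs $O(d)$ for its value and about $\log(1+T/k)$ for its time. See Appendix A.1. ■

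### 3.2 Finding an Adapted Adversary

**Theorem 1.** *Assume $\mathrm T_2(\kappa)$. Let $(Z,\Delta)$ have law in $\mathcal D_\delta$, and let $k>0$. On an extension of the probability space there are a filtration $\mathcal G$ and a pair $(Z',\Delta')$ with law in $\mathcal A_\delta$ such that:*

*(a) $Z$, $Z'$ and $\Delta'$ are MDS for $\mathcal G$, and $Z_n'$ is independent of $\mathcal G_{n-1}$;*

*(b) $\|\Delta-\Delta'\|_*\le3\sqrt{\delta/k}$ almost surely;*

*(c) $\sum_n\mathbb E|Z_n-Z_n'|^2\le2\kappa\,\mathcal I_k$.*

*If instead of $\mathrm T_2(\kappa)$ we assume that the $Z_n$ are identically distributed, the same holds with (c) replaced by*
$$\frac1T\sum_n\mathbb E|Z_n-Z_n'|^2\le4b^2\sqrt{\frac{\mathcal I_k}{2T}}+4\,\mathbb E\big[|Z_1|^2\mathbf 1_{\{|Z_1|>b\}}\big]\quad\text{for all }b>0. \tag{2}$$

*Sketch of Proof.* Project the cumulative perturbation on the filtration generated by $Z$ and the process $Q$ of Lemma 1. The projection is a martingale, costs no more, and stays near $Q$. In this filtration, the conditional laws of the $Z_n$ have total expected relative entropy at most $H(Q)$ with respect to the $\mu_n$. Transport each of them back to $\mu_n$. See Appendix A.2. ■

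**Remark 3.** The two martingale constraints play different roles. The one on $\Delta$ limits the adversary's information. The one on $Z$ makes the corrections $Z_n-Z_n'$ an MDS, so their partial sums are controlled by (c) with no additional factor of $T$. ♦

### 3.3 Finding the Value of Clairvoyance

**Theorem 2.** *(i) Under $\mathrm T_2(\kappa)$,*
$$\Gamma(\delta,T)\le\min\Big\{2\sqrt\delta,\ 11\big(\kappa\delta(d+\log T)\big)^{1/4}\Big\}.$$

*(ii) If the $Z_n$ are standard Gaussian, $m\ge d$, $T\ge2$ and $\delta\le dT^2$, then for an absolute constant $c>0$,*
$$\Gamma(\delta,T)\ge c\min\Big\{\sqrt\delta,\ (\delta d)^{1/4}+\sqrt{\log T}\Big\}.$$

*(iii) If the $Z_n$ share any fixed centered law of finite variance, then $\Gamma(\theta T,T)=o(\sqrt T)$ for each $\theta>0$.*

*Sketch of Proof.* The upper bounds follow from Theorem 1 and Doob's inequality. For the term $(\delta d)^{1/4}$, the adversary amplifies about $\sqrt{\delta/d}$ innovations. It rounds each so as to announce a bit about the magnitude of the next. The loss rewards correct announcements and checks the sum of the amplified innovations. By (1), an adapted martingale cannot pass this check while fabricating the terms. See Appendix A.3. ■

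The natural benchmark for $\Gamma$ is the Wasserstein radius $\sqrt\delta$. By Doob's inequality, no adversary in $\mathcal D_\delta$ changes the mean of a 1-Lipschitz loss by more than $2\sqrt\delta$. In the standard Gaussian case, $\Delta_n=\sqrt{\delta/(dT)}\,\varepsilon_n$ raises the mean of $|\sum_n\tilde\varepsilon_n|$ by at least $\sqrt{2\delta/\pi}$.

**Corollary 1.** *Under the assumptions of Theorem 2(ii), along any sequence of parameters,*
$$\frac{\Gamma(\delta,T)}{\sqrt\delta}\to0\quad\Longleftrightarrow\quad\frac{\delta}{d+\log T}\to\infty .$$
*If moreover $\log T\le d\le\delta$, then $\Gamma(\delta,T)\asymp(\delta d)^{1/4}$ with absolute constants.*

*Proof.* Part (i) gives "$\Leftarrow$". If $\delta\le A(d+\log T)$ along a subsequence, then each term has $\delta\le2Ad$ or $\delta\le2A\log T$. In either case part (ii) bounds $\Gamma/\sqrt\delta$ below by a constant depending only on $A$. The last claim combines (i) and (ii). ■

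For the sampled systems of Remark 2, take $\delta=\theta T$ and assume $\mathrm T_2(\kappa)$. The adversary's effect can then be of order one, while clairvoyance accounts for $O((\log T/T)^{1/4})$.

**Remark 4.** Constraining $\Delta$ alone would not suffice. Take standard Gaussian innovations, $m=d=1$, $T\ge2$ and $\delta\le T$. Put $S=\sqrt{\delta/T}\sum_{n\ge2}\eta_n$. The perturbation $\Delta=(S,0,\dots,0)$ is an MDS within the budget, and it gives the 3-Lipschitz loss $-|\tilde\varepsilon_1-S|$ a mean of at least $-1$. Every adapted adversary obtains at most $-\mathbb E|S|\le-\sqrt{\delta/\pi}$. ♦

## 4 PERFORMANCE OF NONLINEAR ESTIMATORS

Throughout this section the budget is $\delta=\theta T$, with $\theta>0$ fixed.

### 4.1 Recursive Estimators

Let $\xi_n$ collect the states of the plant and the estimator, and let $e(\xi_n)$ be the estimation error. Suppose that $\xi_0$ is deterministic and
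$$\xi_n=\Phi(\xi_{n-1},Z_n,\Delta_n),\qquad \Phi(x,z,u)=x+hF(x)+\sqrt h\,G\big(z+(0,u)\big). \tag{3}$$
A nonlinear plant with additive noise, tracked by a constant-gain observer, has this form. Define
$$R(\pi)=\Big(\frac1T\sum_{n=1}^T\mathbb E_\pi|e(\xi_n)|^2\Big)^{1/2}.$$

Dynamic programming in $\xi$ does not apply directly on $\mathcal D_\delta$, because earlier perturbations change the conditional law of later innovations. On $\mathcal A_\delta$ it does, as in the causal duality of Jiang (2024). For $\lambda\ge0$, set $v_T^\lambda=0$ and
$$v^\lambda_{n-1}(x)=\inf_{\zeta\in\mathbb R^d}\mathbb E\sup_{u\in\mathbb R^d}\Big\{(|e|^2+v_n^\lambda)\big(\Phi(x,Z_n,u)\big)-\zeta^\top u-\lambda|u|^2\Big\}, \tag{4}$$
where the value $+\infty$ is allowed.

**Theorem 3.** *Assume $\mathrm T_2(\kappa)$, and let $0<h\le1/2$ and $0<\gamma\le1$. Suppose that $F$ and $e$ are $\Lambda$-Lipschitz and that $x\mapsto x+hF(x)$ is $(1-\gamma h)$-Lipschitz. Put $U=\inf_{\lambda\ge0}\{\lambda\theta+v_0^\lambda(\xi_0)/T\}$. Then, for every $T$,*
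$$\sqrt U=\sup_{\pi\in\mathcal A_{\theta T}}R(\pi)\le\sup_{\pi\in\mathcal D_{\theta T}}R(\pi)\le\sqrt U+C\big(h\log(1/h)\big)^{1/4},$$
*where $C$ depends only on $\gamma,\Lambda,|G|,\kappa,\theta$ and $d$.*

The proof is in Appendix A.4. The approximation error is governed by the memory $1/h$ of the system and does not grow with the horizon.

**Remark 5.** If $F$ and $e$ are linear and $\lambda$ is large enough, then $v_n^\lambda$ is quadratic. At the optimal $\zeta$, the maximizer in (4) is linear in $Z_n$. This is the form of the worst-case adversary found by Lotidis et al. (2023). ♦

### 4.2 Non-parametric Estimators

We now drop all regularity of the estimator. Consider the $T$-step model
$$X_n=X_{n-1}+\frac{a(X_{n-1})}{T}+\frac{\sigma(X_{n-1})\eta_n}{\sqrt T},\qquad \tilde Y_n=\frac{b(X_n)}{\sqrt T}+\varepsilon_n+\Delta_n , \tag{5}$$
with fixed $X_0$. For a target $g$ and measurable functions $\phi_n$, let
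$$R_T(\phi,\pi)=\Big(\frac1T\sum_{n=1}^T\mathbb E_\pi|g(X_n)-\phi_n(\tilde Y_{\le n})|^2\Big)^{1/2}.$$
The two minimax errors are
$$V_T^{\mathcal D}=\inf_\phi\sup_{\pi\in\mathcal D_{\theta T}}R_T(\phi,\pi),\qquad V_T^{\mathcal A}=\inf_\phi\sup_{\pi\in\mathcal A_{\theta T}}R_T(\phi,\pi).$$

Algorithm 1 converts an estimator designed against adapted adversaries into one that withstands all martingale adversaries. It combines block averaging, as in Jacod et al. (2009), with Gaussian smoothing.

> **Algorithm 1: Averaged and Smoothed Estimator**
>
> **Input:** an estimator $\psi$ for the $N$-step model, with $|\psi_j|\le1$.
>
> 1. Set $L=\lfloor T/N\rfloor$ and $s=N^{-1/6}$.
> 2. Form $\bar Y_j=L^{-1/2}\sum_{n=(j-1)L+1}^{jL}\tilde Y_n$.
> 3. Let $\psi_j^s(y)=\mathbb E\,\psi_j(y+s\zeta)$, with $\zeta$ standard Gaussian in $\mathbb R^{dj}$.
> 4. For $1\le j<N$ and $jL\le n<(j+1)L$, output $\phi_n=\psi_j^s(\bar Y_{\le j})$. At all other times output $0$.

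**Theorem 4.** *Let the $Z_n$ be standard Gaussian, let $a,b,\sigma,g$ be Lipschitz, and let $\sigma$ be bounded.*

*(i) Suppose that $|g|\le1$, $N\ge2$ and $T\ge N^6$. For every measurable input $\psi$, the output of Algorithm 1 satisfies*
$$\sup_{\pi\in\mathcal D_{\theta T}}R_T(\phi,\pi)\le\sup_{\pi\in\mathcal A_{\theta N}}R_N(\psi,\pi)+CN^{-1/3},$$
*with $C$ independent of $\psi$, $N$ and $T$.*

*(ii) For every Lipschitz $g$, including $g(x)=x$, the sequences $V_T^{\mathcal D}$ and $V_T^{\mathcal A}$ converge to the same limit.*

*Sketch of Proof.* Theorem 1 replaces the adversary by an adapted one, whose block sums form an adapted adversary for the $N$-step model. Smoothing makes $\psi$ insensitive to this replacement. The smoothing noise is itself a cheap martingale perturbation, so the guarantee for $\psi$ nearly covers it. See Appendix A.5. ■

## 5 CONCLUDING REMARKS

For Lipschitz losses and innovations satisfying Talagrand's inequality, approximate adaptedness is a consequence of the martingale constraints themselves. Up to dimension and logarithmic factors, they reduce the value of clairvoyance from the Wasserstein radius to its square root.

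Three questions remain open. For fixed $d$, the bounds of Theorem 2 can differ by a factor of up to $(\log T)^{1/4}$. We do not know whether the rates in Theorems 3 and 4(i) are optimal. Finally, Theorem 4(ii) gives no rate for $V_T^{\mathcal D}-V_T^{\mathcal A}$.

## A MISSING PROOFS

### A.1 Proof of Lemma 1

Put $r=\sqrt{\delta/k}$ and $B_0=0$. Set $B_n=M_n$ if $|M_n-B_{n-1}|>r$, and $B_n=B_{n-1}$ otherwise. Then $|M_n-B_n|\le r$.

Let $\tau_0=0$, and let $\tau_j$ be the time of the $j$-th change of $B$, or $T$ if there is none. The nonzero increments of $B$ are among the variables $M_{\tau_j}-M_{\tau_{j-1}}$, which are orthogonal by optional sampling. Hence
$$\sum_n\mathbb E|B_n-B_{n-1}|^2\le\delta .$$

Let $Q_n$ be the point of $(r/\sqrt d)\mathbb Z^d$ nearest to $B_n$, with a fixed rule for ties. Then $|Q_n-B_n|\le r/2$, which proves the first claim.

Put $J_n=\sqrt d\,(Q_n-Q_{n-1})/r\in\mathbb Z^d$. If $J_n\ne0$, then $|B_n-B_{n-1}|>r$, and so $|Q_n-Q_{n-1}|\le2|B_n-B_{n-1}|$. Therefore
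$$\sum_n\mathbb P(J_n\ne0)\le k,\qquad\sum_n\mathbb E|J_n|^2\le4dk .$$

With $\beta=k/(k+T)$, define
$$q(0)=\frac1{1+\beta},\qquad q(j)=\frac{\beta\,2^{-d}e^{-|j|^2}}{1+\beta}\quad(j\ne0).$$
Since $\sum_{i\in\mathbb Z}e^{-i^2}<2$, the total mass of $q$ is at most one. Gibbs' inequality gives $H(J_n)\le-\mathbb E\log q(J_n)$. The $J_n$ determine $Q$, so
$$H(Q)\le\sum_nH(J_n)\le T\beta+k\log(1/\beta)+kd\log2+4dk\le\mathcal I_k .\qquad■$$

### A.2 Proof of Theorem 1

**The perturbation.** Apply Lemma 1 to $M_n=\Delta_1+\dots+\Delta_n$. Define
$$\mathcal H_n=\sigma(Z_{\le n},Q_{\le n})\subseteq\mathcal F_n,\qquad M_n'=\mathbb E[M_n\mid\mathcal H_n]=\mathbb E[M_T\mid\mathcal H_n],$$
and put $\Delta_n'=M_n'-M_{n-1}'$. Both $\Delta'$ and $Z$ are MDS for $\mathcal H$. By Jensen's inequality,
$$\sum_n\mathbb E|\Delta_n'|^2=\mathbb E|M_T'|^2\le\delta .$$
Since $Q_n$ is $\mathcal H_n$-measurable,
$$|M_n'-Q_n|=\big|\mathbb E[M_n-Q_n\mid\mathcal H_n]\big|\le\tfrac32\sqrt{\delta/k}.$$
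This proves (b).

**The remaining information.** Let $\nu_n$ be the conditional law of $Z_n$ given $\mathcal H_{n-1}$. As $Z_n$ is independent of $Z_{<n}$,
$$\mathbb E\,\mathrm{KL}(\nu_n\|\mu_n)=I(Z_n;Z_{<n},Q_{<n})=I(Z_n;Q_{<n}\mid Z_{<n})\le I(Z_n;Q\mid Z_{<n}).$$
The chain rule yields
$$\sum_n\mathbb E\,\mathrm{KL}(\nu_n\|\mu_n)\le I(Z;Q)\le H(Q)\le\mathcal I_k. \tag{A.1}$$

**The innovations.** Choose an $\mathcal H_{n-1}$-measurable optimal coupling of $\nu_n$ and $\mu_n$ (Villani, 2009, Corollary 5.22). Let $U_1,\dots,U_T$ be independent uniform variables, independent of $(Z,\Delta)$. Use $U_n$ to draw $Z_n'$ from this coupling, conditionally on its first coordinate being $Z_n$.

Set $\mathcal G_n=\mathcal H_n\vee\sigma(U_{\le n})$. Adding independent variables leaves $Z$ and $\Delta'$ as MDS. Given $\mathcal G_{n-1}$, the law of $(Z_n,Z_n')$ is the chosen coupling. Thus $Z_n'$ has law $\mu_n$ and is independent of $\mathcal G_{n-1}$. This proves (a) and shows that the law of $(Z',\Delta')$ lies in $\mathcal A_\delta$. Finally,
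$$\mathbb E|Z_n-Z_n'|^2=\mathbb E\,\mathcal W_2^2(\nu_n,\mu_n),$$
so (c) follows from $\mathrm T_2(\kappa)$ and (A.1).

For the last statement, use the maximal coupling instead. Pinsker's inequality, Jensen's inequality and (A.1) give
$$\frac1T\sum_n\mathbb P(Z_n\ne Z_n')\le\sqrt{\mathcal I_k/(2T)}.$$
Now use $|Z_n-Z_n'|^2\le2(|Z_n|^2+|Z_n'|^2)\mathbf 1_{\{Z_n\ne Z_n'\}}$, and split each square at the level $b^2$. This gives (2). ■

### A.3 Proof of Theorem 2

**Upper bounds.** Comparison with $\Delta=0$ and Doob's inequality give $\Gamma\le2\sqrt\delta$. In Theorem 1 the sequence $Z-Z'$ is an MDS, so Doob's inequality also gives
$$\mathbb E f(\tilde Z)-\mathbb E f(\tilde Z')\le3\sqrt{\delta/k}+2\Big(\sum_n\mathbb E|Z_n-Z_n'|^2\Big)^{1/2} \tag{A.2}$$
for every 1-Lipschitz $f$.

Put $D=d+\log T$. If $\delta\le\kappa D$, the bound $2\sqrt\delta$ already proves (i). Otherwise take $k=\sqrt{\delta/(\kappa D)}\ge1$. Then $\mathcal I_k\le7kD$, and the right side of (A.2) is at most $(3+\sqrt{56})(\kappa\delta D)^{1/4}$. This proves (i).

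For (iii), take $k=\sqrt T$, so that $\mathcal I_k/T\to0$. Insert (2) into (A.2), divide by $\sqrt T$, and let first $T$ and then $b$ tend to infinity.

**Preparation for the lower bound.** Let $\mathcal S_0$ be trivial. For $n\ge1$, let $\mathcal S_n$ be generated by $Z_{\le n}$ and the absolute values of all coordinates of $\eta_1,\dots,\eta_T$. By symmetry, $Z$ is an MDS for $\mathcal S$. Any $\mathcal S$-MDS $\Delta$ within the budget therefore defines an element of $\mathcal D_\delta$. Perturbations not specified below are zero.

Let $\chi(x)=\cos x-e^{-1/2}$. This function is even, 1-Lipschitz and bounded by 2. For a standard normal variable $\mathsf N$ it satisfies $\mathbb E\chi(\mathsf N)=0$ and $0<\mathbb E\chi(\mathsf N)^2\le1$.

In Steps 1 and 2 we describe a loss $f_j$ and a perturbation on the $j$-th coordinates of $\eta$ and $\tilde\varepsilon$, suppressing $j$ elsewhere. We repeat the construction for all $j\le d$ and set $f=d^{-1/2}\sum_jf_j$.

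In both steps, $|f_j(z)-f_j(z')|\le\sum_ic_i|y_{i,j}|$. Here each $y_i\in\mathbb R^d$ consists of $d$ coordinates of a sum of $z-z'$ over a time interval. The weights $c_i$ do not depend on $j$, and their sum is bounded by an absolute constant. Since
$$d^{-1/2}\sum_j|y_{i,j}|\le|y_i|\le2\|z-z'\|_*,$$
the loss $f$ has an absolute Lipschitz constant.

**Step 1: $\Gamma\ge c\min\{\sqrt\delta,\sqrt d\}$.** Let $f_j=\sin(\tilde\varepsilon_1)\chi(\eta_2)$. Its mean is zero under every adapted adversary.

Take $t=\min\{\sqrt{\delta/d},1/2\}$ and $\Delta_1=t\chi(\eta_2)$. The total cost is at most $dt^2\le\delta$. Since $|t\chi|\le1$,
$$\mathbb Ef_j=e^{-1/2}\,\mathbb E\big[\chi(\mathsf N)\sin(t\chi(\mathsf N))\big]\ge ct .$$
Hence $\Gamma\ge c\sqrt d\,t$.

**Step 2: $\Gamma\ge c(\delta d)^{1/4}$ when $\delta\ge10d$.** Let $K=\lfloor\sqrt{\delta/(10d)}\rfloor\ge1$. As $\delta\le dT^2$, we have $K+1\le2K\le T$. Fix the absolute constants
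$$\beta=\mathbb E|\chi(\mathsf N)|,\qquad\alpha=\beta/24,\qquad\omega=16\pi/(\alpha\beta).$$
With $u_n=\tilde\varepsilon_n/\sqrt K$, $w_n=u_n-\eta_n$ and $W=\sum_{n=2}^{K+1}w_n$, define
$$f_j=\frac{\alpha}{\sqrt K}\sum_{n=2}^{K+1}\cos(\omega u_{n-1})\chi(u_n)-|W| .$$
The first term is $\alpha(2\omega+1)/K$-Lipschitz in each of $\tilde\varepsilon_1,\dots,\tilde\varepsilon_{K+1}$. So $f_j$ has the property stated above.

*Adapted adversaries.* Here $\mathbb E[\cos(\omega u_{n-1})\chi(\eta_n)]=0$. Also $|\chi(u_n)-\chi(\eta_n)|\le2\min\{|w_n|,1\}$. Writing
$$A=\frac1K\sum_{n=2}^{K+1}\min\{|w_n|,1\}\in[0,1],$$
we obtain $\mathbb Ef_j\le2\alpha\sqrt K\,\mathbb EA-\mathbb E|W|$.

The sequence $w$ is an MDS, and $(\sum_{n=2}^{K+1}w_n^2)^{1/2}\ge\sqrt K A$. By (1),
$$\mathbb EA\le6\alpha+\mathbb P(A>6\alpha)\le6\alpha+\frac{\mathbb E|W|}{2\alpha\sqrt K}.$$
Consequently
$$\mathbb Ef_j\le12\alpha^2\sqrt K=\tfrac12\alpha\beta\sqrt K. \tag{A.3}$$

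*A clairvoyant adversary.* For $n\le K$, let $r_n$ be the least integer multiple of $\pi/\omega$ such that
$$r_n\ge|\eta_n|,\qquad\cos(\omega r_n)=\operatorname{sign}\chi(\eta_{n+1}).$$
It depends only on $|\eta_n|$ and $|\eta_{n+1}|$. Set $u_n=\operatorname{sign}(\eta_n)r_n$ for $n\le K$, and $u_{K+1}=\eta_{K+1}$. These values are realized by $\Delta_n=\sqrt K u_n-\varepsilon_n$.

Both $\Delta$ and $w$ are MDS for $\mathcal S$, and $|w_n|\le2\pi/\omega\le1$. In particular $\mathbb Eu_n^2\le4$, so the total cost is at most
$$d(K+1)(4K+1)\le10dK^2\le\delta .$$
Moreover $\mathbb E[\cos(\omega u_{n-1})\chi(u_n)]\ge\beta-2\pi/\omega$ and $\mathbb E|W|\le2\pi\sqrt K/\omega$. Thus
$$\mathbb Ef_j\ge\Big(\alpha\beta-\frac{2\pi(1+\alpha)}\omega\Big)\sqrt K\ge\tfrac34\alpha\beta\sqrt K .$$
Comparison with (A.3) gives $\Gamma\ge c\sqrt{dK}$, as required. Together, Steps 1 and 2 show that
$$\Gamma\ge c\min\{\sqrt\delta,(\delta d)^{1/4}\}. \tag{A.4}$$

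**Step 3: $\Gamma\ge ct$ for $t=\frac14\min\{\sqrt\delta,\sqrt{\log T}\}$.** Let $t_0$ be a sufficiently large absolute constant. If $t\le t_0$, the claim follows from Step 1. If $t>t_0$ and $\delta\ge(\log T)^2$, it follows from (A.4). We may therefore assume $t>t_0$ and $\delta\le256t^4$.

Put $p=\mathbb P(|\mathsf N|>2t)\ge e^{-3t^2}$ and $L=\lceil1/p\rceil$. Then $Lp\le2$ and $L+1\le e^{16t^2}\le T$. Using first coordinates only, define the 2-Lipschitz loss
$$f=\max_{n\le L}\min\big\{(|\tilde\varepsilon_n|-3t)_+,\ (|\eta_{n+1}|-t)_+,\ t\big\}.$$

For an adapted adversary, $\eta_{n+1}$ is independent of $\tilde\varepsilon_n$, and $\sum_{n\le L}\mathbb P(|\tilde\varepsilon_n|>3t)\le Lp+\delta/t^2$. A union bound gives
$$\mathbb Ef\le t\,(2+256t^2)\,2e^{-t^2/2}\le t/4 .$$

Now let $\tau$ be the first $n\le L$ with $|\eta_{n+1}|>2t$, if there is one. Take $\Delta_n=4t\operatorname{sign}(\varepsilon_n)\mathbf 1_{\{\tau=n\}}$. This is an $\mathcal S$-MDS of cost at most $16t^2\le\delta$. The time $\tau$ exists with probability at least $1-e^{-1}$, and then $f=t$. So $\mathbb Ef\ge t/2$, which proves the claim.

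Step 3 and (A.4) imply (ii). ■

### A.4 Proof of Theorem 3

**Comparison of the two suprema.** Given $\pi\in\mathcal D_{\theta T}$, apply Theorem 1. Let $\pi'$ be the resulting adapted law, and let $\xi'$ solve (3) with input $(Z',\Delta')$. Define
$$w_n=\sqrt h\,G\sum_{i\le n}(1-h)^{n-i}(\tilde Z_i-\tilde Z_i'),\qquad x_n=\xi_n-\xi_n'-w_n .$$
Then $x_0=0$ and
$$x_n=x_{n-1}+h\big(F(\xi_{n-1})-F(\xi_{n-1}')\big)+hw_{n-1}.$$
Adding and subtracting $hF(\xi_{n-1}'+w_{n-1})$ gives
$$|x_n|\le(1-\gamma h)|x_{n-1}|+(\Lambda+1)h|w_{n-1}| .$$
By Young's convolution inequality, $\sum_n|x_n|^2\le((\Lambda+1)/\gamma)^2\sum_n|w_n|^2$.

Split $w$ into its parts from $Z-Z'$ and from $\Delta-\Delta'$. By orthogonality, the first has total second moment at most $2\kappa|G|^2\mathcal I_k$. By summation by parts, the second is at most $2\sqrt h\,|G|\,\|\Delta-\Delta'\|_*$ at each time. Hence
$$\frac1T\sum_n\mathbb E|\xi_n-\xi_n'|^2\le C\Big(\frac{\mathcal I_k}T+\frac{hT}k\Big).$$
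For $k=T\sqrt{h/\log(1/h)}$, the right side is at most $C\sqrt{h\log(1/h)}$. Minkowski's inequality now gives $R(\pi)\le R(\pi')+C(h\log(1/h))^{1/4}$.

**One step of the recursion.** Fix $\lambda$ and omit it from the notation. Suppose inductively that $v_n$ is nonnegative and lower semicontinuous. For $y\in\mathbb R^d$, let
$$p_x(y)=\sup\ \mathbb E\big[(|e|^2+v_n)(\Phi(x,Z,\Delta))-\lambda|\Delta|^2\big],$$
where the supremum is over square-integrable pairs with $Z\sim\mu_n$ and $\mathbb E\Delta=y$.

Mixing laws shows that $p_x$ is concave, and it is never $-\infty$. It is therefore either identically $+\infty$, or finite with a supergradient at $0$. In both cases
$$p_x(0)=\inf_\zeta\sup_y\{p_x(y)-\zeta^\top y\}.$$
The inner supremum leaves the mean of $\Delta$ free, and it equals the expectation in (4). Indeed, lower semicontinuity lets us restrict $u$ in (4) to a countable dense set containing $0$. We then maximize over increasing finite subsets and use monotone convergence.

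Thus $v_{n-1}(x)=p_x(0)\ge0$. By Fatou's lemma, each fixed law of $(Z,\Delta)$ gives a lower semicontinuous function of $x$. So $v_{n-1}$ is lower semicontinuous. By the Lindelöf property, one countable family of laws achieves the supremum $p_x(0)$ for all $x$. We list the law with $\Delta=0$ first.

**The adapted value.** Under an adapted adversary, the conditional law of $(Z_n,\Delta_n)$ given $\mathcal F_{n-1}$ is admissible for $p_{\xi_{n-1}}(0)$. Backward induction gives
$$\mathbb E\sum_n\big(|e(\xi_n)|^2-\lambda|\Delta_n|^2\big)\le v_0(\xi_0).$$
Conversely, allow at each stage only the first $j$ laws of its countable family. This finite-action dynamic program is solved by an adapted adversary of finite cost. Its value functions increase to $v_n$ as $j\to\infty$, by backward induction and monotone convergence.

Let $\Psi(\delta)=\sup_{\mathcal A_\delta}\sum_n\mathbb E|e(\xi_n)|^2$. We have shown that
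$$v_0^\lambda(\xi_0)=\sup_{\delta>0}\{\Psi(\delta)-\lambda\delta\}.$$
The function $\Psi$ is finite and nondecreasing, and it is concave by mixing. Taking $\lambda$ to be a supergradient at $\theta T$ shows that $\Psi(\theta T)=TU$. ■

### A.5 Proof of Theorem 4

**(i)** Fix $\pi\in\mathcal D_{\theta T}$ and apply Theorem 1 with $k=N^3$. Since $T/k\ge N^3$, we have $\mathcal I_k/T\le C(T/k)^{-2/3}\le CN^{-2}$. Thus
$$\|\Delta-\Delta'\|_*^2\le\frac{CT}{N^3},\qquad\sum_n\mathbb E|Z_n-Z_n'|^2\le\frac{CT}{N^2}. \tag{A.5}$$
Note also that $1\le T/(NL)\le1+1/L$ and $L\ge N$.

Let a bar denote a block sum divided by $\sqrt L$, as in Algorithm 1. Given $\mathcal G_{(j-1)L}$, the vector $\bar Z_j'$ is standard Gaussian and $\bar\Delta_j'$ is centered. Let $X_j'$ be the state of the $N$-step model driven by $\bar\eta'$, and put
$$Y_j'=b(X_j')/\sqrt N+\bar\varepsilon_j'+\bar\Delta_j' .$$

**The states are close.** Each of $X$ and $X'$ is an Euler scheme driven by i.i.d. Gaussians. Their fourth moments are therefore uniformly bounded, and $\mathbb E|X_n-X_l|^2\le C|n-l|/T$.

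The difference $D_j=X_{jL}-X_j'$ is the sum, over blocks $i\le j$ and times $n$ in block $i$, of
$$\Big[\frac{a(X_{n-1})}T-\frac{a(X_{i-1}')}{NL}\Big]+\frac{\sigma(X_{n-1})(\eta_n-\eta_n')}{\sqrt T}+\Big[\frac{\sigma(X_{n-1})}{\sqrt T}-\frac{\sigma(X_{i-1}')}{\sqrt{NL}}\Big]\eta_n' .$$
We bound the sum of the first terms by Cauchy–Schwarz. The second and third terms are MDS for $\mathcal G$. For the second we use (A.5) and the boundedness of $\sigma$. For the third we use the independence of $\eta_n'$ from $\mathcal G_{n-1}$. Since $\mathbb E|X_{n-1}-X_{i-1}'|^2\le2\mathbb E|D_{i-1}|^2+C/N$, we obtain
$$\mathbb E|D_j|^2\le\frac CN+\frac CN\sum_{i<j}\mathbb E|D_i|^2 .$$
Gronwall's inequality yields
$$\mathbb E|X_n-X_j'|^2\le C/N\qquad\text{whenever }|n-jL|\le L. \tag{A.6}$$

**The observations are close.** The signal part of $\bar Y_j-Y_j'$ is
$$\frac1{\sqrt N}\Big[\sqrt{\frac{NL}T}\cdot\frac1L\sum_{n\text{ in block }j}b(X_n)-b(X_j')\Big].$$
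By (A.6), its second moment is at most $C/N^2$. By orthogonality and (A.5),
$$\sum_j\mathbb E|\bar\varepsilon_j-\bar\varepsilon_j'|^2\le\frac{CT}{LN^2}\le\frac CN,\qquad\sum_j|\bar\Delta_j-\bar\Delta_j'|^2\le\frac{4N}L\|\Delta-\Delta'\|_*^2\le\frac CN .$$
Hence $\sum_j\mathbb E|\bar Y_j-Y_j'|^2\le C/N$.

The derivative of $\psi_j^s$ in a unit direction $v$ is $s^{-1}\mathbb E[\psi_j(y+s\zeta)\,\zeta^\top v]$. So $\psi_j^s$ is $(1/s)$-Lipschitz, and
$$\mathbb E\big|\psi_j^s(\bar Y_{\le j})-\psi_j^s(Y_{\le j}')\big|^2\le\frac C{Ns^2}=CN^{-2/3}. \tag{A.7}$$

**The smoothing noise is charged to the adversary.** Let $\zeta_1,\dots,\zeta_N$ be standard Gaussian vectors, independent of each other and of everything above. Let $\pi'$ be the law of $(\bar Z',\bar\Delta'+s\zeta)$. Then $\pi'\in\mathcal A_{\theta'N}$, where
$$\theta'=\theta(1+1/L)+ds^2\le\theta(1+CN^{-1/3}).$$
Mixing $\pi'$, with weight $\theta/\theta'$, and the unperturbed law gives an element of $\mathcal A_{\theta N}$. Write $R^*=\sup_{\mathcal A_{\theta N}}R_N(\psi,\cdot)\le2$. Jensen's inequality and the nonnegativity of the loss give
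$$\frac1N\sum_j\mathbb E|g(X_j')-\psi_j^s(Y_{\le j}')|^2\le R_N(\psi,\pi')^2\le\frac{\theta'}\theta(R^*)^2. \tag{A.8}$$

The times $n<L$ and $n\ge NL$ make up a fraction at most $2/N$ of the horizon, and the loss there is at most one. At the other times we combine (A.6), (A.7) and (A.8) by Minkowski's inequality, using $L/T\le1/N$. This gives
$$R_T(\phi,\pi)\le\sqrt{\theta'/\theta}\,R^*+CN^{-1/2}+CN^{-1/3}\le R^*+CN^{-1/3}.$$

**(ii)** Suppose first that $|g|\le1$. Projecting an estimator on the unit ball does not increase its error. Part (i) therefore gives
$$V_T^{\mathcal A}\le V_T^{\mathcal D}\le V_N^{\mathcal A}+CN^{-1/3}\qquad(T\ge N^6).$$
Hence $\limsup_TV_T^{\mathcal D}\le\liminf_NV_N^{\mathcal A}$, and both sequences converge to the same limit. By scaling, this holds for every bounded Lipschitz $g$.

For general Lipschitz $g$, let $g_r$ be its projection on the ball of radius $r$. The law of $X$ does not depend on the adversary, and its fourth moments are uniformly bounded. Thus $\mathbb E|g(X_n)-g_r(X_n)|^2\le C/r^2$ for all $n$ and $T$. Replacing $g$ by $g_r$ changes each minimax error by at most $C/r$. Letting $r\to\infty$ completes the proof. ■
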